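\documentclass[12pt]{article}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On a short proof of Veselov's aggregation theorem.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
{\small Let $Ax=b$ be a system with nonnegative integer data. Veselov
found multipliers $f$ such that every vertex of the convex hull of its
nonnegative integer solutions remains a vertex when the system is replaced
by the single equation $f^TAx=f^Tb$. We deduce this directly from the fact
that a nonnegative integer is at least its remainder. We also prove the
accompanying reduction to the knapsack problem, with two necessary
corrections.}
\bigskip

{\bf Introduction.}
Fix $A\in\mathbf{Z}_{\ge0}^{m\times n}$ with rows $A_1,\dots,A_m$, and
$b\in\mathbf{Z}_{\ge0}^m$. Write
$M(A,b)=\{x\in\mathbf{Z}_{\ge0}^n\mid Ax=b\}$, and let $V(A,b)$ consist of
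the vertices of its convex hull. Thus $x^0\in M(A,b)$ lies in $V(A,b)$
exactly when every expression of $x^0$ as a convex combination of points of
$M(A,b)$, with positive weights, uses only $x^0$ itself.

Classical aggregation replaces $Ax=b$ by one equation with the same
nonnegative integer solutions \cite{Br,GW}. Veselov \cite{V} asked only
that vertices remain vertices, and obtained Theorem 1 below. The subject is
continued in \cite{VCG}; only the abstract of that article was available to
us, so we compare proofs with \cite{V}. For related work on knapsacks with
divisible weights and on lexicographic orders, see \cite{PW,Gu}.

The proof in \cite{V} passes through an auxiliary integer program: minimize
$t_1+\dots+t_m$ over $t\in M(f^T,f^Tb)$. It rests on the assertion, left
unproved there, that $b$ is the only minimizer. The usual justification is
an exchange argument followed by the uniqueness of mixed-radix expansions.
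Zero entries of $b$ need separate treatment, since the assertion fails for
$b=(0,1)^T$. Finally the result is transferred from $t$ to $x$.

Our proof needs no auxiliary program, exchange argument or uniqueness of
expansions, and it treats all $b\ge0$ alike. It borrows from classical
aggregation the device of reducing the aggregated equation modulo a
multiplier. There the modulus is so large that a congruence forces an
equality. Here the congruence forces only an inequality, and averaging
turns it into an equality.
\medskip

{\bf Main result.}
The multipliers of \cite{V} are $f=(f_1,\dots,f_m)^T$, where
$$f_1=1,\qquad f_{i+1}=(b_i+1)f_i\quad(i=1,\dots,m).$$
Write $K=M(f^TA,f^Tb)$, so that $M(A,b)\subseteq K$.

\begin{theorem}
$V(A,b)\subseteq V(f^TA,f^Tb)$.
\end{theorem}
Proof. Let $x^0\in V(A,b)$ be a convex combination, with positive weights,
of $x^1,\dots,x^r\in K$. Let $1\le i\le m$, and suppose that every $x^s$
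satisfies the first $i-1$ equations of $Ax=b$. Then
$\sum_{j\ge i}f_j(A_jx^s-b_j)=0$. Divide by $f_i$. Since $b_i+1$ divides
$f_j/f_i$ for $j>i$, we get
$$A_ix^s\equiv b_i\pmod{b_i+1}.$$
A nonnegative integer is at least its remainder, so $A_ix^s\ge b_i$ for all
$s$. The weighted mean of these numbers is $A_ix^0=b_i$, so they all equal
$b_i$. By induction on $i$, every $x^s$ lies in $M(A,b)$. As
$x^0\in V(A,b)$, every $x^s$ equals $x^0$. $\Box$
\medskip

The induction used only $Ax^0=b$. It therefore shows more: the convex hull
of $M(A,b)$ is a face of the convex hull of $K$.

\paragraph{Reduction to knapsack.}
To move the constraints into the objective we need a linear penalty, which
a similar divisibility argument supplies. Fix a positive integer vector $w$
with
$$w_{i+1}<(b_i+1)w_i\qquad(i=1,\dots,m-1).\eqno(1)$$
The choice $w=(m,m-1,\dots,1)^T$ always works. The choice
$w=e=(1,\dots,1)^T$ made in \cite{V} works when $b_1,\dots,b_{m-1}>0$.

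\begin{lemma}
If $x\in K$ and $Ax\ne b$, then $w^TAx\ge w^Tb+1$.
\end{lemma}
Proof. Put $d=Ax-b$ and $q_i=(f_1d_1+\dots+f_id_i)/f_{i+1}$ for
$0\le i\le m$. Since $f^Td=0$, we have $q_0=q_m=0$, and
$q_i=-\sum_{j>i}(f_j/f_{i+1})d_j$ is an integer. By the definition of
$q_i$,
$$(b_i+1)q_i=q_{i-1}+d_i\qquad(i=1,\dots,m).\eqno(2)$$
If $q_{i-1}\ge0$, the right side is at least $-b_i$, so the integer $q_i$
is nonnegative. Hence all $q_i\ge0$. They are not all zero, because
$d\ne0$. Now (2) and (1) give
$$w^Td=\sum_{i=1}^{m-1}\bigl((b_i+1)w_i-w_{i+1}\bigr)q_i\ge1.\qquad\Box$$

Suppose that $c^Tx$ has a minimum on $M(A,b)$, attained at $x'$. Choose
numbers $L,k,H$ with
$$L\ge c^Tx',\qquad c^T+kw^TA\ge0,\qquad H>L+k(w^Tb+1).$$
Every sufficiently large $k$ is suitable, since the existence of the
minimum forces $c_j\ge0$ whenever the $j$th column of $A$ is zero. Given
Lemma 1, the next proof is the comparison of values made in \cite{V}.

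\begin{theorem}
The minimizers of $g(x)=c^Tx+Hw^TAx$ on $K$ are exactly the minimizers of
$c^Tx$ on $M(A,b)$.
\end{theorem}
Proof. First, $H-k>L+kw^Tb\ge(c^T+kw^TA)x'\ge0$. So for $x\in K$ with
$Ax\ne b$, Lemma 1 yields
$$g(x)\ge(H-k)w^TAx\ge(H-k)(w^Tb+1)>L+Hw^Tb\ge g(x').$$
On $M(A,b)$ the functions $g(x)$ and $c^Tx$ differ by a constant. $\Box$
\medskip

Theorem 2 of \cite{V} is printed with $w=e$ for every $b$, and with
$H=L+ke^Tb+1$. Both choices need correction. Let $A$ be the $2\times2$
identity matrix.

For $b=c=(0,1)^T$ we have $K=\{(0,1)^T,(1,0)^T\}$. With $w=e$ and any $H$,
the minimizer of $g$ is $(1,0)^T\notin M(A,b)$.

For $b=w=e$, $c=-e$, $k=1$ and $L=-2$, the printed value is $H=1$. Then $g$
vanishes identically, and $(3,0)^T\in K\setminus M(A,b)$ is a minimizer.
The calculation in \cite{V} actually uses $H=L+k(e^Tb+1)+1$, which
satisfies our condition on $H$.

\paragraph{Lower bound.}
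For completeness we recall why the right-hand side $f^Tb$ cannot be reduced
in general. The bound and its proof are from \cite{V}, stated here with the
hypothesis that the proof uses. The counting idea goes back to Gomory
\cite{Go}.

\begin{theorem}
Let $a\in\mathbf{Z}_{\ge0}^n$ and $x^0\in V(a^T,a_0)$. Then
$a_0+1\ge\prod_{j=1}^n(x^0_j+1)$.
\end{theorem}
Proof. If integer vectors $u,v$ between $0$ and $x^0$ satisfy $a^Tu=a^Tv$,
then $x^0$ is the midpoint of the points $x^0\pm(u-v)$ of $M(a^T,a_0)$, and
so $u=v$. Thus $u\mapsto a^Tu$ maps these $\prod_j(x^0_j+1)$ vectors
injectively into $\{0,1,\dots,a_0\}$. $\Box$
\medskip

For the identity matrix $A$ we have $V(A,b)=\{b\}$. Any equation
$a^Tx=a_0$ with $a\in\mathbf{Z}_{\ge0}^m$ that keeps this vertex has
$a_0\ge f_{m+1}-1=\sum_{i=1}^m(f_{i+1}-f_i)=f^Tb$.

\end{document}
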